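\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\UK}{\mathcal{U}_K}
\newcommand{\Ran}{\operatorname{Ran}}

\title{Finite dimensional models for bilinear quantum systems\\ with mixed spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the transition amplitudes of a bilinear Schr\"odinger equation with continuous spectrum can be approximated by a finite dimensional bilinear model, uniformly over all times and all controls of bounded $L^1$ norm. For systems with finitely many bound states, under mild domain assumptions, we give a necessary and sufficient condition, and we show that weakly damped Galerkin approximations succeed whenever any model does.

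We then consider a particle of $\R^d$ driven by a uniform electric field. For $d\geq3$, models exist if $|V|\leq C(1+|x|)^{-\mu}$ with $\mu>2$ and zero is neither an eigenvalue nor a resonance. For $d\geq2$, they do not exist if $V=a|x|^{-\mu}+O(|x|^{-2})$ at infinity with $a\neq0$ and $0<\mu<2$. Nor do they exist for any neutral atom or molecule with fixed nuclei. For $d=1$ and $|V|\leq C(1+|x|)^{-\mu}$ with $\mu>3$, they exist if and only if $V$ is reflectionless.
\end{abstract}

\section{INTRODUCTION}

\subsection{Physical context}

A particle of $\R^d$, held by a real potential $V$ and exposed to a laser, obeys the equation
\begin{equation}\label{eq:pde}
\ii\frac{\partial\psi}{\partial t}=-\frac12\Delta\psi+V(x)\psi+u(t)\cdot W(x)\psi .
\end{equation}
The control $u(t)\in\R^m$ is the field and $W$ describes the coupling. A uniform field corresponds to $m=d$ and $W(x)=x$.

When $V$ vanishes at infinity, the bound states coexist with a continuous spectrum, into which the field sends part of the wave function. Simulations keep finitely many states and remove this part with an absorbing term \cite{muga}. This is harmless only if no later choice of the field can bring the removed part back.

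\subsection{Finite dimensional approximations}

Boussa\"id, Caponigro and Chambrion \cite{source,weakly} introduced \emph{weakly-coupled} systems, whose energy is bounded in terms of $\|u\|_{L^1}$. When the spectrum is discrete, they proved that the order of a Galerkin approximation can be chosen from the initial state, the precision and the $L^1$ norm of the control, \emph{independently of its duration}. This independence is essential in their application, since resonant periodic controls keep a bounded $L^1$ norm while their duration tends to infinity. The paper \cite{source} ends by proposing an extension to continuous or mixed spectra.

Energy estimates are now available for general drifts \cite{regular}, but in the presence of a continuous spectrum they give no compactness. Control results between bound states appear in \cite{mirrahimi,periodic}. In \cite{periodic} the drift is replaced by one with pure point spectrum, with an error bound proportional to the duration. Convergence of Galerkin methods on a fixed time interval (see \cite{newton} for a recent instance) does not address the question either. In systems theory, bilinear models approximate very general input-output maps on bounded intervals \cite{sussmann}. Approximation on unbounded intervals is classically obtained from fading memory \cite{boyd}, a property that bound states lack. To our knowledge, no time-uniform finite dimensional approximation theorem, and no impossibility theorem, was available for \eqref{eq:pde} with a continuous spectrum.

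\subsection{Aim and content of the paper}

We call a system \emph{reducible} if each transition amplitude can be approximated by finite dimensional bilinear systems, uniformly over controls of bounded $L^1$ norm and arbitrary duration.

Section~\ref{sec:abstract} characterizes reducibility when there are finitely many bound states, under domain assumptions (Theorem~\ref{thm:criterion}). The only obstruction is an \emph{echo}: a part of the state that escapes weakly to zero but can be recalled at bounded cost. Without echoes, Galerkin approximations with a small damping of the continuum converge uniformly in time. As a consequence, weakly-coupled systems with bounded, relatively compact coupling and no singular continuous spectrum are reducible (Proposition~\ref{prop:localized}).

Section~\ref{sec:dipole} treats the uniform field. These systems are all weakly-coupled, yet the answer depends on the tail of $V$, with a threshold at the inverse square. In dimension $d\geq3$, bounded potentials decaying like $|x|^{-\mu}$, $\mu>2$, are reducible if zero is neither an eigenvalue nor a resonance (Theorem~\ref{thm:short}). In dimension $d\geq2$, a tail $a|x|^{-\mu}+O(|x|^{-2})$ with $0<\mu<2$ produces echoes, whatever the sign of $a\neq0$ (Theorem~\ref{thm:long}). The same construction applies to neutral atoms, molecules and positive ions with fixed nuclei (Theorem~\ref{thm:atoms}).

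Section~\ref{sec:line} treats the line. Among bounded potentials decaying like $|x|^{-\mu}$, $\mu>3$, the reducible ones are exactly the reflectionless ones (Theorem~\ref{thm:line}).

\section{REDUCIBLE BILINEAR SYSTEMS}\label{sec:abstract}

\subsection{Abstract framework}

Let $\mathcal H$ be a separable Hilbert space, with product antilinear in the first argument. We consider
\begin{equation}\label{eq:main}
\ii\frac{\mathrm d\psi}{\mathrm dt}=(H+u(t)\cdot W)\psi,\qquad W=(W_1,\dots,W_m).
\end{equation}

\begin{assumption}\label{ass:1}
The operators $H,W_1,\dots,W_m$ are self-adjoint. There is a dense subspace $\mathcal D$ of $\mathcal H$, contained in $D(H)$ and in every $D(W_j^2)$, on which $H+u\cdot W$ is essentially self-adjoint for every $u$ in $\R^m$.
\end{assumption}

A \emph{control} is a piecewise constant function $u:[0,T_u]\to\R^m$. We denote its propagator by $\Upsilon^u(t,s)$ and set $\Upsilon^u=\Upsilon^u(T_u,0)$. The same convention applies to all propagators below. The set of controls with $\|u\|_{L^1}\leq K$, with no restriction on $T_u$, is $\UK$.

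Let $P$ be the orthogonal projection on the closed span of the eigenvectors of $H$, and let $Q=1-P$. For a family $G=(G_1,\dots,G_m)$ of bounded operators, $\|G\|=\sup_{|e|=1}\|e\cdot G\|$.

\begin{definition}
The pair $(\phi,\psi)\in\mathcal H^2$ is \emph{reducible} if, for all $K,\varepsilon>0$, there exist an integer $N$, complex $N\times N$ matrices $A,B_1,\dots,B_m$ and vectors $x_0,y_0\in\mathbf C^N$ such that the propagator $X^u$ of $\dot x=(A+u\cdot B)x$ satisfies
\[
|\langle\phi,\Upsilon^u\psi\rangle-\langle y_0,X^ux_0\rangle|\leq\varepsilon\qquad\text{for every }u\in\UK .
\]
The system \eqref{eq:main} is \emph{reducible} if every pair is.
\end{definition}

\begin{remark}
If $Q\psi\neq0$, the free orbit of $\psi$ is not relatively compact, so the wave function itself cannot be approximated in norm for all times. Conservative models are also excluded, because $\langle\psi,e^{-\ii tH}\psi\rangle$ is not almost periodic. This is why we consider amplitudes and allow arbitrary matrices.
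\end{remark}

\subsection{Echoes}

We define an attainable set and a seminorm by
\[
\mathcal A_K(\psi)=\{\Upsilon^u\psi:u\in\UK\},\qquad [f]_{\phi,K}=\sup_{v\in\UK}|\langle\phi,\Upsilon^vf\rangle|\leq\|\phi\|\,\|f\|.
\]

\begin{definition}
The pair $(\phi,\psi)$ has an \emph{echo} if there exist $K$ and a sequence $(f_n)$ in $\mathcal A_K(\psi)$, weakly convergent to some $f$, such that $[f_n-f]_{\phi,K}$ does not tend to zero.
\end{definition}

\begin{proposition}\label{prop:necessary}
The pair $(\phi,\psi)$ has no echo if and only if $\mathcal A_K(\psi)$ is totally bounded for $[\cdot]_{\phi,K}$ for every $K$. A reducible pair has no echo.
\end{proposition}

\begin{proof}
Every sequence in $\mathcal A_K(\psi)$ has a weakly convergent subsequence. If there is no echo, this subsequence is Cauchy for the seminorm, which gives total boundedness. Conversely, the seminorm is weakly lower semicontinuous, so a Cauchy sequence with weak limit $f$ converges to $f$ for the seminorm. Under total boundedness, every subsequence of $(f_n)$ has such a Cauchy subsequence, and there is no echo.

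Assume now that the pair is reducible, and take a model for $2K$ and $\varepsilon$. The functions $v\mapsto\langle y_0,X^vX^ux_0\rangle$ on $\UK$, indexed by $u\in\UK$, are uniformly bounded and span a space of dimension at most $N$. Hence they form a totally bounded set for the supremum norm. They are $\varepsilon$-close to the functions $v\mapsto\langle\phi,\Upsilon^v\Upsilon^u\psi\rangle$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Damped Galerkin approximation}

\begin{assumption}\label{ass:2}
\leavevmode
\begin{enumerate}
\item The propagators preserve $\mathcal D$. For all $\psi\in\mathcal D$ and $K,T>0$, the norms $\|W_j^2\Upsilon^u\psi\|$ are bounded over $u\in\UK$ with $T_u\leq T$.
\item The range of $P$ is finite dimensional and contained in every $D(W_j)$.
\end{enumerate}
\end{assumption}

Under this assumption, $G_j=W_j-QW_jQ$ extends to a self-adjoint operator of finite rank. We denote by $\Theta^u$ the propagator of $H+u\cdot(W-G)=H+u\cdot QWQ$. It commutes with $P$, coincides with the free evolution on $\Ran P$, and describes the motion inside the continuum.

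\begin{definition}
A \emph{Galerkin scheme} consists of finite rank orthogonal projections $\pi_n\geq P$ tending strongly to $1$, and of self-adjoint operators $H^{(n)},W_j^{(n)}$ on $\Ran\pi_n$, extended by zero, such that:
\begin{itemize}
\item $H^{(n)}P=HP$, and $W_j^{(n)}P$ tends to $W_jP$;
\item the associated propagators satisfy $\Upsilon_n^u\psi\to\Upsilon^u\psi$, uniformly over $u\in\UK$ with $T_u\leq T$, for all $\psi,K,T$.
\end{itemize}
For $\gamma>0$, we denote by $X^u_{n,\gamma}$ the propagator of the \emph{damped Galerkin approximation}
\begin{equation}\label{eq:damped}
\ii\dot x=\big(H^{(n)}-\ii\gamma Q+u(t)\cdot W^{(n)}\big)x .
\end{equation}
\end{definition}

The system \eqref{eq:damped} leaves the finite dimensional space $\Ran\pi_n$ invariant.

\begin{proposition}\label{prop:scheme}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, Galerkin schemes exist.
\end{proposition}

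\begin{proof}
Let $W_{j,n}=W_j1_{[-n,n]}(W_j)$. Then $\|(W_j-W_{j,n})f\|\leq\|W_j^2f\|/n$. By Duhamel's formula, the propagators with coupling $(W_{j,n})_j$ converge to $\Upsilon^u$ in the required sense on $\mathcal D$, hence on $\mathcal H$.

Choose increasing finite dimensional subspaces of $D(H)$, containing $\Ran P$, whose union is a core for $H$. Let $\Pi_k$ be their projections. Then $\Pi_kH\Pi_k\to H$ on this core, so the unitary groups converge strongly, locally uniformly in time. For fixed $n$, the operators $\Pi_kW_{j,n}\Pi_k$ are bounded by $n$ and tend strongly to $W_{j,n}$. Thus the Dyson series converge term by term, with a summable bound, uniformly over $u\in\UK$ with $T_u\leq T$. A diagonal choice $k=k(n)$ concludes.
\end{proof}

\begin{thm}\label{thm:criterion}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, the following are equivalent.
\begin{enumerate}
\item[(a)] The system is reducible.
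\item[(b)] No pair has an echo.
\item[(c)] For all $\phi,\psi,K$, the amplitude $\langle\phi,\Theta^uQ\psi\rangle$ tends to zero as $T_u\to\infty$, uniformly over $u\in\UK$.
\item[(d)] For every Galerkin scheme and all $\phi,\psi,K$,
\[
\lim_{\gamma\to0^+}\ \limsup_{n\to\infty}\ \sup_{u\in\UK}\big|\langle\phi,\Upsilon^u\psi\rangle-\langle\phi,X^u_{n,\gamma}\pi_n\psi\rangle\big|=0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Proposition~\ref{prop:necessary} gives (a)$\Rightarrow$(b), and Proposition~\ref{prop:scheme} gives (d)$\Rightarrow$(a). In the rest of the proof, $\phi$ and $\psi$ are unit vectors.

\emph{(b)$\Rightarrow$(c).} We first show that $\Theta$ has no echo either. Let $(e_l)$ be an orthonormal basis of the sum of the ranges of the $G_j$. Duhamel's formula reads
\[
\Theta^u-\Upsilon^u=\ii\int_0^{T_u}\!\Upsilon^u(T_u,s)(u\cdot G)\Theta^u(s,0)\dd s=\ii\int_0^{T_u}\!\Theta^u(T_u,s)(u\cdot G)\Upsilon^u(s,0)\dd s .
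\]
By the first expression, $\Theta^u\psi$ lies in the sum of $\mathcal A_K(\psi)$ and of the closed absolutely convex hulls of the finitely many sets $K\|G\|\mathcal A_K(e_l)$. By (b), this sum is totally bounded for each seminorm $[\cdot]_{\chi,K}$. By the second expression,
\[
[f]':=\sup_{v\in\UK}|\langle\phi,\Theta^vf\rangle|\leq[f]_{\phi,K}+K\|G\|\sum_l[f]_{e_l,K}.
\]
Hence, for every $\psi$, the set $\{\Theta^u\psi:u\in\UK\}$ is totally bounded for $[\cdot]'$. As in Proposition~\ref{prop:necessary}, its weakly convergent sequences converge for $[\cdot]'$.

Suppose that (c) fails. Then there are $\psi\in\Ran Q$, $c>0$ and $u_n\in\UK$, with $T_n=T_{u_n}\to\infty$, such that $|\langle\phi,\Theta^{u_n}\psi\rangle|\geq c$. The interval $[0,T_n]$ contains an interval $[s_n,s_n+\sqrt{T_n}]$ on which the $L^1$ norm of $u_n$ is at most $K/\lfloor\sqrt{T_n}\rfloor$. Along a subsequence, $\Theta^{u_n}(s_n,0)\psi$ tends weakly to some $f\in\Ran Q$.

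Fix $\tau>0$. By Duhamel's formula on $\mathcal D$ and Assumption~\ref{ass:2}.1, the unitary operators $\Theta^{u_n}(s_n+\tau,s_n)$ tend strongly to $e^{-\ii\tau H}$, and so their adjoints converge strongly too. Thus $\Theta^{u_n}(s_n+\tau,0)\psi$ tends to $e^{-\ii\tau H}f$ weakly, and therefore for $[\cdot]'$. This gives
\[
c\leq\lim_n\,[\Theta^{u_n}(s_n+\tau,0)\psi]'=[e^{-\ii\tau H}f]'\qquad\text{for every }\tau>0 .
\]
The spectral measure of $f$ has no atom. By Wiener's theorem, $e^{-\ii\tau_kH}f$ tends weakly to zero for some sequence $(\tau_k)$. These vectors are attained from $f$ with zero controls, so $[e^{-\ii\tau_kH}f]'\to0$. This is a contradiction.

\emph{(c)$\Rightarrow$(d).} Let $G^{(n)}=W^{(n)}-QW^{(n)}Q$, which tends to $G$ in norm. Let $\Theta_n^u$ be the propagator of $H^{(n)}+u\cdot QW^{(n)}Q$. Since $G$ has finite rank, $\Upsilon^u_n(t,s)G^{(n)}\to\Upsilon^u(t,s)G$ in norm, uniformly for $u\in\UK$ and bounded $t-s$. The first Duhamel formula above and Gronwall's lemma then show that $\Theta^u_n(t,s)\to\Theta^u(t,s)$ strongly, with the same uniformity.

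The propagator $X^u_{n,\gamma}$ is the perturbation by $u\cdot G^{(n)}$ of the contractions $Y(t,s)=e^{-\gamma(t-s)Q}\Theta^u_n(t,s)$. Let $X'$ be the perturbation of $Y$ by $u\cdot G$. Then
\[
\|X^u_{n,\gamma}\pi_n\psi-X'(T_u,0)\psi\|\leq\|\pi_n\psi-\psi\|+K\|G^{(n)}-G\|\longrightarrow0 .
\]
Let $F$ be a finite rank orthogonal projection whose range contains $\phi$, $\psi$ and the $e_l$. The function $y(t)=F\Upsilon^u(t,0)\psi$ solves
\[
y(t)=F\Theta^u(t,0)F\psi-\ii\int_0^tF\Theta^u(t,s)F\,(u(s)\cdot G)\,y(s)\dd s ,
\]
and $FX'(t,0)\psi$ solves the same equation with $Y$ in place of $\Theta^u$. By Gronwall's lemma they differ by at most $\eta_{n,\gamma}(1+K\|G\|)e^{K\|G\|}$, where
\[
\eta_{n,\gamma}=\sup_{v\in\UK}\big\|F(e^{-\gamma T_v}\Theta^v_n-\Theta^v)QF\big\| .
\]
We have used that $Y$ and $\Theta^u$ agree on $\Ran P$.

By (c), $\omega(r)=\sup\{\|F\Theta^vQF\|:v\in\UK,\ T_v\geq r\}$ tends to zero as $r\to\infty$. Separating the cases $T_v\leq R$ and $T_v>R$, we find
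\[
\limsup_{n\to\infty}\eta_{n,\gamma}\leq\sup_{r\geq0}(1-e^{-\gamma r})\omega(r)+e^{-\gamma R}+\omega(R).
\]
Letting $R\to\infty$ and then $\gamma\to0$ proves (d).
\end{proof}

The following lemma is a convenient way to check (c).

\begin{lemma}\label{lem:compact}
Let Assumptions~\ref{ass:1} and \ref{ass:2} hold, and let $G'$ be a family of compact self-adjoint operators. Suppose that the propagator $Z^u$ of $H-\ii P+u\cdot(W+G')$ tends weakly to zero as $T_u\to\infty$, uniformly on each $\UK$. Then the system is reducible.
\end{lemma}

\begin{proof}
On $\Ran Q$, the propagator $\Theta^u$ coincides with the perturbation of the contractions $Z^u$ by $-u\cdot(G+G')$. In the resulting Dyson series for $\langle\phi,\Theta^uQ\psi\rangle$, the term of order $k$ is bounded by $\|\phi\|\|\psi\|(K\|G+G'\|)^k/k!$. Among the $k+1$ factors $Z^u(t,s)$ of its integrand, one has $t-s\geq T_u/(k+1)$. On each side of this factor stands a compact operator or a fixed vector. Hence each term tends to zero uniformly on $\UK$, and (c) follows.
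\end{proof}

\subsection{Localized couplings}

The next result allows infinitely many eigenvalues. Its compactness hypothesis is automatic in the setting of \cite{source}, where the resolvent of $H$ is compact.

\begin{proposition}\label{prop:localized}
Let $H\geq1$ have no singular continuous spectrum. Let the $W_j$ be bounded and self-adjoint, with $W_jH^{-1/2}$ compact. Assume the weak coupling estimate
\[
\|H^{1/2}\Upsilon^u\psi\|\leq e^{c\|u\|_{L^1}}\|H^{1/2}\psi\|,\qquad\psi\in D(H^{1/2}).
\]
Then the system is reducible.
\end{proposition}

\begin{proof}
Let $P_N$ project on the first $N$ vectors of an eigenbasis of $\Ran P$. By density, we may take $\phi,\psi$ in $D(H^{1/2})\cap\Ran(P_N+Q)$ for all large $N$. With $\Pi=1_{[1,E]}(H)$,
\[
\|(W_j-\Pi W_j\Pi)H^{-1/2}\|\leq\|(1-\Pi)W_jH^{-1/2}\|+\|W_j\|E^{-1/2},
\]
which tends to zero as $E\to\infty$. The compact operator $\Pi W_j\Pi$ is the norm limit of $W_j'=(P_N+Q)\Pi W_j\Pi(P_N+Q)$ as $N\to\infty$. By Duhamel's formula and weak coupling, replacing $W$ by $W'$ changes $\Upsilon^u\psi$ arbitrarily little, uniformly on $\UK$.

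The system $(H,W')$ on $\Ran(P_N+Q)$ satisfies Assumptions~\ref{ass:1} and \ref{ass:2}. Lemma~\ref{lem:compact} applies with $G'=-W'$, by the Riemann--Lebesgue lemma.
\end{proof}

For instance, the hydrogen atom is reducible if $W$ is Lipschitz and vanishes at infinity. We shall see that it is not reducible for $W(x)=x$.

\section{A PARTICLE IN A UNIFORM FIELD}\label{sec:dipole}

\subsection{Presentation of the model}

Let $\mathcal H=L^2(\R^d)$, $p=-\ii\nabla$, $H_0=|p|^2/2$, $H=H_0+V$ and $W=x$. Throughout, $V$ is real and $\Delta$-bounded with relative bound zero. Assumption~\ref{ass:1} holds with $\mathcal D=D(H)\cap D(|x|^2)$, by the commutator theorem \cite[Section X.5]{RS}.

We equip $\mathcal D$ with the norm $\|\psi\|+\|H\psi\|+\||x|^2\psi\|$. This space is invariant under $e^{-\ii\kappa\cdot x}$ and under $e^{-\ii tH}$ \cite{radin}. The commutators $[H,x_j]=-\partial_j$ and $[H,|x|^2]=-d-2x\cdot\nabla$ are bounded from $\mathcal D$ to $L^2$. By Gronwall's lemma, the two groups have norms at most $e^{c|\kappa|}$ and $e^{c|t|}$ on $\mathcal D$. Trotter's formula bounds the norm of $\Upsilon^u$ on $\mathcal D$ by $e^{c(T_u+\|u\|_{L^1})}$, which gives Assumption~\ref{ass:2}.1. The first commutator also shows that the system is weakly-coupled.

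The \emph{kick} $e^{-\ii\kappa\cdot x}$ is the strong limit of $e^{-\ii(tH+\kappa\cdot x)}$ as $t\to0^+$, that is, of propagators of controls with $L^1$ norm $|\kappa|$. Moreover,
\[
e^{\ii t|\kappa|^2/2}e^{-\ii\kappa\cdot x}e^{-\ii tH}e^{\ii\kappa\cdot x}=e^{-\ii(tH+t\kappa\cdot p)} .
\]
With $t\kappa$ fixed and $t\to0^+$, this tends strongly to a translation.

\begin{proposition}\label{prop:all}
If one pair has an echo, then every pair of non-zero vectors has one.
\end{proposition}

\begin{proof}
For fixed $\phi$, the vectors $\psi$ such that $(\phi,\psi)$ has no echo form a closed subspace, invariant under every $\Upsilon^w$, by Proposition~\ref{prop:necessary}. This subspace is invariant under kicks and translations, which act irreducibly on $L^2(\R^d)$. It is therefore $\{0\}$ or $\mathcal H$.

The rows of the bounded matrix $(\langle\phi,\Upsilon^v\Upsilon^u\psi\rangle)_{u,v\in\UK}$ are totally bounded for the supremum norm if and only if its columns are. Indeed, a finite $\varepsilon$-net of rows determines every column, up to $\varepsilon$, by finitely many entries. So the same argument applies to $\phi$ for fixed $\psi$, with adjoint propagators. Hence, if one pair of non-zero vectors has no echo, no pair has one.
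\end{proof}

Echoes will be produced by time reversal. Note the absence of a modulus inside the integral in the next statement.

\begin{lemma}\label{lem:reversal}
Let $u_n\in\UK$, $0\leq\delta\leq1$, and let $h_n$ tend weakly to zero with $\|h_n\|\leq1$. If
\[
\limsup_n\|\Upsilon^{u_n}\psi-h_n\|\leq\delta\qquad\text{and}\qquad\liminf_n\Big|\int h_n^2\Big|>4\delta ,
\]
then $(\bar\psi,\psi)$ has an echo.
\end{lemma}

\begin{proof}
Let $\check u(t)=u(T_u-t)$. Since $H$ and $W$ commute with complex conjugation, $\langle\bar\psi,\Upsilon^{\check u}f\rangle=\int(\Upsilon^u\psi)f$. Along a subsequence, $f_n=\Upsilon^{u_n}\psi$ tends weakly to some $f$ with $\|f\|\leq\delta$. Then
\[
[f_n-f]_{\bar\psi,K}\geq\Big|\int f_n(f_n-f)\Big|\geq\Big|\int h_n^2\Big|-\delta(2+\delta)-\delta^2-o(1),
\]
which stays away from zero.
\end{proof}

\subsection{Short range case}

For $V=0$, the propagator $U^u$ is explicit. Let $\beta(r)=-\int_s^ru$, and let $\bar\beta$ be the mean of $\beta$ on $[s,t]$. A change to the accelerated frame gives
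\begin{equation}\label{eq:volkov}
U^u(t,s)=e^{-\ii\theta}e^{\ii(\beta(t)-\bar\beta)\cdot x}e^{-\ii(t-s)H_0}e^{\ii\bar\beta\cdot x},\qquad\theta=\frac12\int_s^t|\beta-\bar\beta|^2 .
\end{equation}

Let $d\geq3$ and $|V|\leq C\rho^2$, where $\rho(x)=(1+|x|)^{-\mu/2}$ and $\mu>2$. We say that zero is \emph{regular} (neither an eigenvalue nor a resonance) if $f+H_0^{-1}Vf=0$ has no non-zero solution with $\rho f\in L^2$. This holds if $V\geq0$, and for all multiples of a given $V$ outside a discrete set.

When zero is regular, we use the following classical facts \cite{agmon,jensen}. The projection $P$ has finite rank, the eigenvalues are negative, the eigenfunctions decay exponentially, and
\begin{equation}\label{eq:lap}
\sup_{\operatorname{Im}z>0}\|\rho(H-z)^{-1}Q\rho\|<\infty .
\end{equation}
Recall that \eqref{eq:lap} comes from the Fredholm alternative. The compact operator $\rho(H_0-z)^{-1}V\rho^{-1}$ is continuous on $\operatorname{Im}z\geq0$ and vanishes at infinity. It does not have the eigenvalue $-1$ for $z>0$, by the theorems of Agmon and Kato, nor for $z=0$, by regularity.

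\begin{thm}\label{thm:short}
Let $d\geq3$ and $|V|\leq C(1+|x|)^{-\mu}$ with $\mu>2$, and let zero be regular. Then the system is reducible, and its damped Galerkin approximations converge as in Theorem~\ref{thm:criterion}(d). Moreover, there are $b,C>0$ such that the propagator $Z^u$ of $H-\ii P+u\cdot x$ satisfies, for every control,
\begin{equation}\label{eq:decay}
\|\rho Z^u\rho\|\leq Ce^{C\|u\|_{L^1}}(1+T_u)^{-b}.
\end{equation}
\end{thm}

The idea of damping the bound states and comparing the Duhamel operator with the stationary one comes from Beceanu's Strichartz estimates for slowly moving potentials in $\R^3$ \cite{beceanu}. See also \cite{soffer}.

\begin{proof}
By Lemma~\ref{lem:compact} with $G'=0$, it suffices to prove \eqref{eq:decay}. The operator $V_0=\rho^{-1}(V-\ii P)\rho^{-1}$ is bounded. Set $k^u(t,s)=\rho U^u(t,s)\rho$ and $k^0(t)=\rho e^{-\ii tH_0}\rho$. For $\|f\|=1$, the function $y(t)=\rho Z^u(t,0)\rho f$ solves
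\begin{equation}\label{eq:volterra}
y(t)=k^u(t,0)f-\ii\int_0^tk^u(t,s)V_0\,y(s)\dd s .
\end{equation}

Choose $q\in[2,d)$ with $\rho\in L^q$, and let $\alpha=d/q>1$. By \eqref{eq:volkov}, H\"older's inequality and the free dispersive estimate,
\[
\|k^u(t,s)\|=\|k^0(t-s)\|\leq g(t-s),\qquad g(\tau)=C(1+\tau)^{-\alpha}.
\]
Since $|\rho(x)(e^{\ii v\cdot x}-1)|\leq|v|$, formula \eqref{eq:volkov} also gives
\begin{equation}\label{eq:close}
\int_s^t|u|\leq\delta\quad\Longrightarrow\quad\|k^u(t,s)-k^0(t-s)\|\leq2\delta+\delta^2(t-s).
\end{equation}

The stationary operator $Y\mapsto Y+\ii(k^0V_0)*Y$ has Fourier--Laplace symbol $1+\rho(H_0-z)^{-1}\rho V_0$ on $\operatorname{Im}z>0$. The inverse of this symbol is $1-\rho(H-\ii P-z)^{-1}\rho V_0$. It is holomorphic and, by \eqref{eq:lap}, bounded by some $M$. By Plancherel's theorem and causality, the stationary operator has an inverse of norm at most $M$ on $L^2(I,L^2(\R^d))$, for every bounded interval $I$.

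Fix $0<b<\alpha-1$ and let $w(t)=(1+t/R)^b$. Then $gw\in L^1\cap L^2\cap L^\infty$, and $1\leq w(t)/w(s)\leq w(t-s)$ for $t\geq s\geq0$. By dominated convergence, we can choose $R$ large and $\delta$ small so that
\[
e(\tau)=g(\tau)(w(\tau)-1)+\min\{2g(\tau),\,2\delta+\delta^2\tau\}
\]
satisfies $M\|V_0\|\|e\|_{L^1}\leq1/2$. These choices do not depend on $u$.

Split $[0,T_u]$ into consecutive intervals $I_1,\dots,I_J$, with $J\leq1+\|u\|_{L^1}/\delta$, on each of which the $L^1$ norm of $u$ is at most $\delta$. Multiply \eqref{eq:volterra} by $w(t)$ and set $Y=wy$. For $s,t$ in the same interval, the kernel $k^u(t,s)w(t)/w(s)$ differs from $k^0(t-s)$ by at most $e(t-s)$, by \eqref{eq:close}. For all $s\leq t$ it is bounded by $(gw)(t-s)$. Inverting the stationary operator on $I_j$ and using Young's inequality, we get
\[
\|Y\|_{L^2(I_j)}\leq2M\Big(\|gw\|_{L^2}+\|V_0\|\,\|gw\|_{L^1}\|Y\|_{L^2(I_1\cup\dots\cup I_{j-1})}\Big).
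\]
By induction, $\|Y\|_{L^2(0,T_u)}\leq C^J$. Finally, \eqref{eq:volterra} and the Cauchy--Schwarz inequality give
\[
\|Y(T_u)\|\leq\|gw\|_{L^\infty}+\|V_0\|\,\|gw\|_{L^2}\,C^J,
\]
which is \eqref{eq:decay}.
\end{proof}

In particular, for given $\psi$, $K$ and precision, a single finite dimensional system computes the ionization probability $1-\|P\Upsilon^u\psi\|^2$ for all $u\in\UK$.

\subsection{Long range case}

\begin{thm}\label{thm:long}
Let $d\geq2$ and $V(x)=a|x|^{-\mu}+O(|x|^{-2})$ as $|x|\to\infty$, with $a\neq0$ and $0<\mu<2$. Then no pair of non-zero vectors is reducible.
\end{thm}

We shall lead a wave packet to infinity with an integrable control, while the tail of the potential keeps it focused. The focusing is the alternating gradient principle \cite{courant}, used periodically in $\log t$. Related non-spreading packets, on bounded orbits, are described in \cite{trojan}. Gaussian approximate solutions are classical \cite{hagedorn} and were applied to this control system in \cite{BCT}. We write $V_\infty(x)=a|x|^{-\mu}$.

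\begin{lemma}\label{lem:focus}
There are $\lambda>0$ and a smooth periodic curve $\zeta$ on the sphere of radius $\lambda$ such that, with $M(\sigma)=\nabla^2V_\infty(\zeta(\sigma))$, all solutions of
\begin{equation}\label{eq:hill}
\xi''+\big(M(\sigma)-\tfrac14\big)\xi=0
\end{equation}
are bounded, together with their derivatives.
\end{lemma}

\begin{proof}
First take the $d$-periodic step function equal to $\lambda e_j$ on $[j-1,j)$, where $(e_j)$ is the canonical basis. Then $M$ is diagonal, and \eqref{eq:hill} splits into $d$ time translates of
\[
\xi''+(\kappa\,m(\sigma)-\tfrac14)\xi=0,\qquad\kappa=|a|\mu\lambda^{-\mu-2}.
\]
Here $m=(\mu+1)\operatorname{sign}a$ on $[0,1)$ and $m=-\operatorname{sign}a$ on $[1,d)$. For $\kappa=0$, the monodromy matrix has trace $2\cosh(d/2)>2$. For a suitable $\kappa>0$, the transfer matrix over the interval where $m>0$ is $-\mathrm{Id}$, and the trace is less than $-2$. We fix an intermediate $\kappa$, hence $\lambda$, for which the trace is zero.

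For $S\in SL_2(\R)$, the quadratic form $z\mapsto\det(z,Sz)$ has discriminant $(\operatorname{tr}S)^2-4$. It is thus definite here, and its sign is invariant under conjugation in $SL_2(\R)$. The monodromy matrices of the $d$ scalar equations are conjugate in this group. Therefore, if $\varpi$ is the symplectic form of $\R^{2d}$ and $S$ is the full monodromy matrix, the form $\varpi(z,Sz)$ is definite.

Since $d\geq2$, we can make the curve smooth, on the same sphere, by changing it on a set of small measure. The new monodromy matrix $S$ is symplectic and close to the old one. The form $\varpi(z,Sz)$ is still definite, and it is invariant under $S$. Hence the powers of $S$ are bounded. This last step is Krein's strong stability argument.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $\nu=2/(2+\mu)$, so that $1/2<\nu<1$. For $t\geq1$, define
\[
q(t)=t^\nu\zeta(\log t),\qquad u(t)=-\ddot q(t)-\nabla V_\infty(q(t)).
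\]
By homogeneity, $u(t)=O(t^{\nu-2})$ is integrable, $\dot q(t)=O(t^{\nu-1})$, and $\nabla^2V_\infty(q(t))=t^{-2}M(\log t)$.

Let $\Xi$ be the matrix solution of \eqref{eq:hill} with $\Xi(0)=\mathrm{Id}$ and $\Xi'(0)=\ii\,\mathrm{Id}$. The matrix $\Xi^T\Xi'$ is symmetric and $\Xi^*\Xi'-\Xi'^*\Xi=2\ii\,\mathrm{Id}$. By the last identity and Lemma~\ref{lem:focus}, $\Xi$, $\Xi'$ and $\Xi^{-1}$ are bounded. Thus the symmetric matrix $\Gamma=\Xi'\Xi^{-1}+\frac12$ is bounded, and $\operatorname{Im}\Gamma=(\Xi\Xi^*)^{-1}$ is uniformly positive.

The matrix $Y(t)=\sqrt t\,\Xi(\log t)$ solves $\ddot Y=-t^{-2}MY$, and $\dot YY^{-1}=\Gamma/t$. Hence the normalized Gaussian
\[
w(t,y)=\pi^{-d/4}(\det Y)^{-1/2}\exp\Big(\frac{\ii}{2t}\,y\cdot\Gamma y\Big)
\]
solves $\ii\partial_tw=H_0w+\frac12t^{-2}(y\cdot My)w$. Its width is of order $\sqrt t$, and
\begin{equation}\label{eq:square}
\Big|\int w(t,y)^2\dd y\Big|=|\det\Xi|^{-1}|\det\Gamma|^{-1/2}\geq c_0>0\qquad\text{for all }t\geq1 .
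\end{equation}

Let $0\leq\chi\leq1$ be smooth, equal to $1$ near $0$ and supported in the ball of radius $\lambda/2$. With $y=x-q(t)$ and $\dot\theta=|\dot q|^2/2-u\cdot q-V_\infty(q)$, set
\begin{equation}\label{eq:packet}
\Psi(t,x)=e^{\ii\theta+\ii\dot q\cdot y}\,\chi(t^{-\nu}y)\,w(t,y).
\end{equation}
We estimate $(\ii\partial_t-H-u\cdot x)\Psi$ for large $t$. Since $\nu>1/2$, the terms with derivatives of $\chi$ decay faster than any power of $t$. The remaining term is $-\Psi$ multiplied by
\[
V(q+y)-V_\infty(q)-\nabla V_\infty(q)\cdot y-\tfrac12\,y\cdot\nabla^2V_\infty(q)y .
\]
On the support of $\Psi$, this factor is $O(t^{-2\nu}+t^{-2-\nu}|y|^3)$. Therefore
\begin{equation}\label{eq:residual}
\|(\ii\partial_t-H-u\cdot x)\Psi\|\leq C\big(t^{-2\nu}+t^{-1/2-\nu}\big),
\end{equation}
which is integrable at infinity.

Fix $0<\delta<c_0/4$. Choose $t_0$ so that the integral of \eqref{eq:residual} on $[t_0,\infty)$ is less than $\delta$, and let $\psi=\Psi(t_0)$. For an integer $n>t_0$, apply $u$ on $[t_0,n]$, followed by the kick $e^{-\ii\dot q(n)\cdot x}$. Approximate both by a piecewise constant control $u_n$. The norms $\|u_n\|_{L^1}$ are bounded by $Ct_0^{\nu-1}$. If the approximation is fine enough, Duhamel's formula gives
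\[
\|\Upsilon^{u_n}\psi-h_n\|\leq\delta,\qquad h_n=e^{-\ii\dot q(n)\cdot x}\Psi(n).
\]
Up to a constant phase, $h_n$ is a translate of $\chi(n^{-\nu}\cdot)w(n,\cdot)$. Its supremum is $O(n^{-d/4})$, so it tends weakly to zero. By \eqref{eq:square}, $\liminf|\int h_n^2|\geq c_0$. Lemma~\ref{lem:reversal} gives an echo, and Propositions~\ref{prop:all} and \ref{prop:necessary} conclude.
\end{proof}

\begin{remark}
Let $d\geq3$ and $V=(1+|x|^2)^{-\mu/2}$. The system is weakly-coupled and has no bound state, for every $\mu>0$. It is reducible for $\mu>2$ and not for $\mu<2$. Thus the exponent $2$ is sharp in both theorems. For hydrogen, Theorem~\ref{thm:long} shows that even the survival amplitude of the ground state is not reducible.
\end{remark}

\subsection{Atoms and molecules}

Consider $N$ electrons and fixed nuclei of charges $Z_k>0$ at points $R_k\in\R^3$. On the antisymmetric subspace of $L^2((\R^3\times\{\pm\})^N)$, let
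\[
H_N=\sum_{j=1}^N\Big(-\frac12\Delta_j-\sum_k\frac{Z_k}{|x_j-R_k|}\Big)+\sum_{i<j}\frac1{|x_i-x_j|},\qquad W=\sum_{j=1}^Nx_j .
\]
Assumption~\ref{ass:1}, the construction of kicks and Lemma~\ref{lem:reversal} hold as before. Integrals include a sum over spins.

\begin{thm}\label{thm:atoms}
If $Z=\sum_kZ_k>N-1$, the system $(H_N,W)$ is not reducible.
\end{thm}

\begin{proof}
By Zhislin's theorem \cite{zhislin}, the bottom $E$ of the spectrum of $H_{N-1}$ is a discrete eigenvalue. Let $\varphi$ be a real normalized eigenfunction. It decays exponentially in the $L^2$ sense \cite{combes}. For $N=1$, take $\varphi=1$ and $E=0$. Let $u$ and $\Psi$ be as in \eqref{eq:packet}, with $d=3$, $\mu=1$, $\nu=2/3$, $a=N-1-Z$ and a fixed spin.

We insert $e^{-\ii Et}\varphi\otimes\Psi$ in the $N$-body equation. Besides \eqref{eq:residual} for $V=V_\infty$, two error terms appear. The first is $(u\cdot\sum_{j<N}x_j)\varphi\otimes\Psi$, of norm $O(t^{-4/3})$. The second is $\varphi\otimes\Psi$ multiplied by
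\[
\sum_{j<N}\Big(\frac1{|x_N-x_j|}-\frac1{|x_N|}\Big)-\sum_kZ_k\Big(\frac1{|x_N-R_k|}-\frac1{|x_N|}\Big).
\]
On the support of $\Psi$ we have $|x_N|\geq r=\lambda t^{2/3}/2$. Where $|x_j|\leq r/2$ for all $j<N$, the factor is $O(r^{-2}(1+\sum_{j<N}|x_j|))$. On the complement, the norm of $\varphi$ is exponentially small in $r$, while Hardy's inequality gives $\||x_N-z|^{-1}\Psi\|\leq2\|\nabla\Psi\|\leq C$ for every $z$. So the second error is also $O(t^{-4/3})$, and the total residual is integrable.

Let $\varphi\wedge h$ be $\sqrt N$ times the antisymmetric projection of $\varphi\otimes h$. This projection commutes with the equation, so $e^{-\ii Et}\varphi\wedge\Psi$ has an integrable residual too. With $h_n$ as in the previous proof, $\varphi\wedge h_n$ has norm at most $1$ and tends weakly to zero. Moreover,
\[
\int(\varphi\wedge h_n)^2=\int h_n^2+o(1).
\]
Indeed, each exchange term contains the contraction of $\varphi$ with $h_n$ in one variable, and this contraction is a Hilbert--Schmidt operator applied to $h_n$. For $t_0$ large, Lemma~\ref{lem:reversal} gives an echo with $\psi=\varphi\wedge\Psi(t_0)$.
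\end{proof}

\section{A PARTICLE ON THE LINE}\label{sec:line}

\subsection{Presentation of the model}

Let $d=1$, $W=x$ and $|V|\leq C(1+|x|)^{-\mu}$ with $\mu>3$. We recall some scattering theory from \cite{deift}. The operator $H$ has finitely many eigenvalues, all negative, so Assumption~\ref{ass:2} holds.

Fix smooth functions $\chi_\pm$ with $\chi_-+\chi_+=1$ and $\chi_\pm(z)=1$ for $\pm z\geq1$. For $k>0$, the equation $He=\frac12k^2e$ has a solution
\begin{equation}\label{eq:jost}
e(z,k)=\chi_-(z)\big(e^{\ii kz}+\mathcal R(k)e^{-\ii kz}\big)+\chi_+(z)\mathcal T(k)e^{\ii kz}+r(z,k).
\end{equation}
The Volterra equations for the Jost solutions show that $\mathcal R$ and $\mathcal T$ are $C^2$ on $(0,\infty)$. They also give $(1+|z|)|r|+|\partial_kr|\leq C(1+|z|)^{2-\mu}$, locally uniformly in $k$. This bound is square integrable, and $r(\cdot,k)\in D(H)$.

The potential is \emph{reflectionless} if $\mathcal R$ vanishes identically. These potentials are $0$ and the multi-soliton profiles of the Korteweg--de Vries equation.

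\begin{thm}\label{thm:line}
Let $d=1$ and $|V|\leq C(1+|x|)^{-\mu}$ with $\mu>3$. If $V$ is reflectionless, the system is reducible. Otherwise, no pair of non-zero vectors is reducible.
\end{thm}

For example, $V=-\lambda/\cosh^2x$ gives a reducible system exactly when $\lambda=n(n+1)/2$ for an integer $n\geq0$. We prove the two assertions in turn.

\subsection{Reflecting case}

We use the potential as a moving mirror. A wall moving like $\sqrt t$ stops classical particles emitted from the origin, whatever their speed \cite{schmidt}. Here it stops a fixed fraction of a dispersing wave, at an arbitrarily late time.

If $u=\ddot X$, the substitution $\psi(t,x)=e^{\ii\theta(t)-\ii\dot X(t)x}f(t,x+X(t))$, with $\dot\theta=-\dot X^2/2$, turns \eqref{eq:pde} into
\[
\mathcal Lf:=\big(\ii\partial_t-H_0-V(x-X(t))\big)f=0 .
\]
Jumps of $\dot X$ correspond to kicks. Since $V$ is bounded, the propagators for the paths below are strong limits of propagators of piecewise constant controls, with $L^1$ norm at most the total variation of $\dot X$.

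Choose $0<\xi_0<\xi_1$ such that $\mathcal R(\xi/2)\neq0$ on $[\xi_0,\xi_1]$. Choose a small real function $b\neq0$ in $C_c^\infty((1/\xi_1,1/\xi_0))$, and define $g\in C_c^2((\xi_0,\xi_1))$ by
\begin{equation}\label{eq:match}
b(1/\xi)=\xi\,\mathcal R(\xi/2)\,g(\xi).
\end{equation}
For large $L$, let $t_1=L/\xi_1^2$ and $t_2=L/\xi_0^2$. We take
\[
X(t)=\xi_1t\ \text{ on }[0,t_1],\qquad X(t)=\sqrt{Lt}\ \text{ on }[t_1,t_2],
\]
with kicks at both ends so that the initial and final velocities vanish. The total variation of $\dot X$ is $2\xi_1$, independently of $L$. The incident, transmitted and reflected waves are
\[
f_I=t^{-1/2}e^{\ii x^2/2t}g(x/t),\qquad f_T=\mathcal T(x/2t)f_I,\qquad f_R=L^{-1/2}e^{\ii L/2}b(x/L).
\]

Along the straight path $X=\xi_1t$, the support of $f_I$ is at distance of order $t$ from $X(t)$, so $\|\mathcal Lf_I\|=O(t^{-2})$. By Duhamel's formula (Cook's argument), there is an initial state $\psi$, independent of $L$, such that $\|f(t_1)-f_I(t_1)\|\to0$ as $L\to\infty$.

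On $[t_1,t_2]$, set $z=x-X(t)$, $k=\dot X=X/2t$ and $A(t)=f_I(t,X(t))=t^{-1/2}e^{\ii L/2}g(2k)$. With $f_-=f_I+f_R$ and $f_+=f_T$, define
\[
\Phi=\chi_-(z)f_-+\chi_+(z)f_++Ae^{\ii kz}r(z,k).
\]
We claim that $\|\mathcal L\Phi\|=O(L^{-3/2})$. First,
\begin{equation}\label{eq:comm}
\mathcal L(\chi_\pm f_\pm)=\chi_\pm(\ii\partial_t-H_0)f_\pm+\big(-\ii k\chi_\pm'+\tfrac12\chi_\pm''+\chi_\pm'\partial_x-V(z)\chi_\pm\big)f_\pm ,
\end{equation}
and the first term on the right is $O(L^{-2})$ in $L^2$. Since $x^2/2t=L/2+2kz+z^2/2t$, relation \eqref{eq:match} gives
\[
f_-=Ae^{\ii kz}\big(e^{\ii kz}+\mathcal R(k)e^{-\ii kz}\big)+O\big(L^{-3/2}(1+z^2)\big),\qquad
f_+=A\,\mathcal T(k)e^{2\ii kz}+O\big(L^{-3/2}(1+z^2)\big).
\]
For $|z|\leq1$, the same bounds hold for the $x$-derivatives of the remainders. As $(1+z^2)V\in L^2$, we may replace $f_\pm$ by these plane waves in the last term of \eqref{eq:comm}. Using \eqref{eq:jost}, we obtain in $L^2$
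\[
\mathcal L(\chi_-f_-+\chi_+f_+)=-Ae^{\ii kz}\big(H-\tfrac12k^2\big)(e-r)+O(L^{-3/2}),
\]
where $H$ acts in the variable $z$. On the other hand,
\[
\mathcal L(Ae^{\ii kz}r)=-Ae^{\ii kz}\big(H-\tfrac12k^2\big)r+\ii\dot Ae^{\ii kz}r+\ii A\dot k\,\partial_k(e^{\ii kz}r),
\]
and both $\dot A$ and $A\dot k$ are $O(L^{-3/2})$. Since $(H-\frac12k^2)e=0$, adding the two identities proves the claim.

By the choice of supports, $A$ vanishes at $t_1$ and $t_2$, and for large $L$ we have $\Phi(t_1)=f_I(t_1)$ and $\Phi(t_2)=f_R+f_T(t_2)$. The interval has length $O(L)$, so $\|f(t_2)-\Phi(t_2)\|\to0$. After the last kick, the state is therefore within $o(1)$ of a function $h_L$ which is, up to a constant phase, a translate of $\Phi(t_2)$.

The supremum of $h_L$ is $O(L^{-1/2})$, so $h_L$ tends weakly to zero. Its norm is at most $1$ because $b$ is small. The waves $f_R$ and $f_T(t_2)$ have disjoint supports, whence
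\[
\int\Phi(t_2)^2=e^{\ii L}\int b^2+\int e^{\ii t_2\xi^2}\mathcal T(\xi/2)^2g(\xi)^2\dd\xi .
\]
The last integral tends to zero. Thus $|\int h_L^2|\to\int b^2>0$, and Lemma~\ref{lem:reversal} applies with $\delta=0$. Propositions~\ref{prop:all} and \ref{prop:necessary} give the second assertion of Theorem~\ref{thm:line}.\qed

\subsection{Reflectionless case}

Let $V$ be reflectionless, with eigenvalues $-\kappa_j^2/2$, $1\leq j\leq N$. Removing them by successive Darboux transformations leads to the zero potential \cite{deift}. This provides a differential operator $D=\sum_{j=0}^Np^ja_j(x)$ such that
\[
DH=H_0D,\qquad DD^*=\prod_{j=1}^N(p^2+\kappa_j^2)=:m(p)^2,\qquad\ker D=\Ran P .
\]
The coefficients $a_j$ are smooth, have bounded derivatives of all orders, and have finite limits at $\pm\infty$.

The bounded operator $\Omega=m(p)^{-1}D$ satisfies $\Omega\Omega^*=1$ and $\Omega^*\Omega=Q$. Both $\Omega$ and $\Omega^*$ preserve the Schwartz space, on which
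\[
\Omega(H+uQxQ)\Omega^*=H_0+u(x+S),\qquad S=[\Omega,x]\Omega^* .
\]
The operator $S$ is a finite sum of products of operators $f(p)$ and $f(x)$, where each $f$ is continuous with finite limits at $\pm\infty$. Hence $\Omega\Theta^u\Omega^*=U^uY^u$, where $Y^u$ is the Dyson series generated by $u(t)S^u(t)$ and
\[
S^u(t)=U^u(t,0)^*\,S\,U^u(t,0).
\]
This operator is obtained from $S$ by replacing $x$ and $p$ by real affine combinations of $x$ and $p$.

For each such $f$, the family of all operators $f(\alpha x+\beta p+c)$, with $\alpha,\beta,c\in\R$, is relatively compact for the strong topology. Indeed, each of them has the form $e^{\ii\vartheta\Lambda}f(\varrho x+c)e^{-\ii\vartheta\Lambda}$, with $\Lambda=(p^2+x^2)/2$ and $\vartheta\in[0,2\pi]$. Moreover, every sequence of functions $f(\varrho_nx+c_n)$ has a subsequence converging boundedly outside at most one point.

It follows that all the $S^u(t)$ lie in one bounded, strongly compact set. Fix $\psi$ and $K$. For $u\in\UK$, the term of order $n$ in $Y^u\psi$ lies in $K^n/n!$ times the closed absolutely convex hull of a fixed compact set, and has norm at most $(K\|S\|)^n\|\psi\|/n!$. Thus $\{Y^u\psi:u\in\UK\}$ is relatively compact in $L^2$.

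Finally, \eqref{eq:volkov} shows that $U^u$ maps $L^1$ to $L^\infty$ with norm at most $(2\pi T_u)^{-1/2}$. So $U^u$ tends weakly to zero as $T_u\to\infty$, uniformly in $u$ and on compact sets of vectors. This is condition (c) of Theorem~\ref{thm:criterion}, and the proof of Theorem~\ref{thm:line} is complete.\qed

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

With a continuous spectrum, weak coupling no longer guarantees finite dimensional models that are uniform in time. Under Assumptions~\ref{ass:1} and \ref{ass:2}, such models exist exactly when there is no echo, and a small absorption added to any Galerkin scheme then provides them. For a uniform field, we have excluded echoes for short range potentials with regular threshold in dimension at least three. We have constructed them from slowly decaying power tails, including the Coulomb tail, and from reflection on the line.

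\subsection{Future Works}

Three borderline cases are not settled here: short range potentials in dimension two, tails of order exactly $|x|^{-2}$, and a zero energy eigenvalue or resonance in dimension $d\geq3$. Theorems~\ref{thm:long} and \ref{thm:atoms} use all components of the field, and we do not know whether a fixed linear polarization suffices. We have also given no bound on the dimension of the models. Estimate \eqref{eq:decay} is a natural starting point for such a bound.

\end{document}
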